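# How many students can a fair and strategyproof mechanism match?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hereditary distributional constraints, a fair and strategyproof mechanism can always avoid the empty matching when a nonempty one is feasible. The mechanism that Cho et al. use to show this never matches more than one student. We ask whether a second student can be guaranteed when arbitrarily many could be matched, and how much is gained by relaxing fairness to envy-freeness up to $k$ peers (EF-$k$). Mechanisms are deterministic, and students may declare colleges unacceptable.

Our first result is negative. There is a market with $n$ students, three colleges and one common priority order in which every strategyproof EF-$k$ mechanism sometimes matches at most $k+1$ students, although $n/3$ could be matched fairly. Our second result shows that this bound is tight up to two students. For any hereditary constraints, a strategyproof EF-$k$ mechanism based on a hat-guessing tournament matches at least $k-1$ students once the optimum is large enough in terms of $k$ and the number $m$ of colleges. Hence the best approximation ratio for matching size is $\Theta(n/(k+1))$ for every fixed $m\ge3$. Either requirement alone permits a ratio independent of $n$. With two colleges, the two requirements together permit ratio 4.

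## 1 Introduction

In many two-sided matching markets, capacities are decided together with the matching. A room, a teacher or a budget may go to whichever college needs it. Such markets are described by *hereditary* constraints, which require only that removing students preserves feasibility [9, 14]. One purpose of this flexibility is to place more students than fixed quotas would.

Two requirements are standard. A mechanism should be *strategyproof*, so that no student gains by misreporting. It should also be *fair*, so that no student is turned away from a college that admits someone of lower priority. When the constraints form a hereditary M$^\natural$-convex set, Generalized Deferred Acceptance meets both requirements and is weakly nonwasteful [10, 11]. Under general hereditary constraints, these three properties are incompatible [6].

Cho et al. [5] examine a hierarchy of efficiency properties. They find that under hereditary constraints, only the weakest one, *no empty matching*, is compatible with fairness and strategyproofness. Their mechanism for it matches a single student. They then introduce *envy-freeness up to $k$ peers* (EF-$k$), which lets each student have justified envy toward $k$ others. Wakasugi et al. [19] bound the envy that a student receives instead, and determine when matchings satisfying this bound and a relaxed form of nonwastefulness exist.

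These results concern claims to empty seats, and they do not say how many students can be matched. The counterexamples for fair and strategyproof mechanisms in [5] have two students. They leave room for a mechanism that matches a constant fraction of the optimum in every large market. The one-student mechanism therefore looks like a crude first step.

Our first goal is to show that its guarantee is the best possible. Consider three colleges that share one priority order, of which only one can open. However many students apply, every fair and strategyproof mechanism sometimes matches at most one of them. Under EF-$k$ the bound is $k+1$ (Theorem 4.2). In this market, serial dictatorship is fair, strategyproof and Pareto efficient, so the obstacle differs from the known conflict between fairness and nonwastefulness.

Our second goal is to match this bound and to identify its cause. For any hereditary constraints, we give a strategyproof EF-$k$ mechanism that matches at least $k-1$ students whenever the optimum is large enough (Corollary 5.7). Thus, up to an additive constant, each unit of tolerated envy buys one student. Without the fairness requirement, the same construction matches a $1/(4m^3)$ fraction of the optimum, where $m$ is the number of colleges. We also show that three alternatives are needed for the negative result. With two colleges, or with a union of two hereditary M$^\natural$-convex sets and fixed $m$, a fair and strategyproof mechanism matches a number of students linear in the optimum (Corollary 5.3).

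Matching size under incentive constraints has been studied for house allocation [13] and for dichotomous preferences [3]. The closest work is by Noda [17], who considers flexible supply. He shows that naive extensions of serial mechanisms can produce very small matchings, and he obtains a $1-1/e$ fraction of the optimum for the expected size in large markets. Our guarantees hold for deterministic, exactly strategyproof mechanisms at every preference profile, and our question is how they depend on respecting priorities.

Several tools come from elsewhere. The negative result uses the *localization* property of strategyproof voting schemes due to Gibbard [8]. His characterization does not apply directly, because fairness yields localization for only two students at each profile. We replace it by an induction with alternating sums, related to those of Block and Marschak [4] and to the parity arguments in [2, 18]. Hat guessing was used for deterministic auction design by Aggarwal et al. [1]. Our version has the additional requirement that all correct guesses agree. Our screening step adapts the idea of deferred-acceptance clock auctions [15].

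## 2 Model

We use the model of [5]. A market consists of the following.

- $S=\{s_1,\dots,s_n\}$ is the set of students, and $C$ is a set of $m$ colleges.
- $X\subseteq S\times C$ is the set of contracts.
- Each college $c$ has a strict priority order $\succ_c$ over the students with whom it has a contract.
- Each student $s$ has a *list*, which ranks the colleges acceptable to her among those with whom she has a contract. She prefers being unmatched to any unlisted college.
- $F\subseteq\mathbf Z_+^m$ is a finite family of feasible vectors.

A *matching* is a set $Y\subseteq X$ that gives each student at most one college, taken from her list. It is *feasible* if $\nu(Y)\in F$, where $\nu_c(Y)$ is the number of students assigned to $c$. Let $e_c$ denote the unit vector of $c$.

**Definition 2.1 (constraints).** $F$ is *hereditary* if $0\in F$, and $0\le\nu'\le\nu\in F$ implies $\nu'\in F$ for integer vectors $\nu'$. It is *M$^\natural$-convex* if, whenever $\nu,\nu'\in F$ and $\nu_c>\nu'_c$, there is $e\in\{0\}\cup\{e_d:\nu_d<\nu'_d\}$ with $\nu-e_c+e\in F$ and $\nu'+e_c-e\in F$.

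All constraints in this paper are hereditary.

**Definition 2.2 (fairness and EF-$k$).** Student $s$ has *justified envy* toward $s'$ if $s'$ is assigned to a college $c$ that $s$ prefers to her own outcome, and $s\succ_c s'$. A matching is *EF-$k$* if every student has justified envy toward at most $k$ students. It is *fair* if it is EF-0.

A *mechanism* maps profiles of lists to feasible matchings. It may depend arbitrarily on the other data, which are public. It is deterministic unless stated otherwise, and it is EF-$k$ if all its outcomes are. Letting students also rank unacceptable colleges changes nothing below: our mechanisms ignore that ranking, and for the negative result we may fix one such ranking for each list.

**Definition 2.3 (strategyproofness).** A mechanism is *strategyproof* if no student can obtain a better outcome by changing her list. A randomized mechanism is strategyproof if no misreport increases a student's probability of being assigned within any initial segment of her true list.

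Let $\mathrm{OPT}$ be the maximum size of a feasible matching. Let $a_c$ be the number of students who list $c$, and let $q_c=\max\{t\le n: te_c\in F\}$. By heredity,

$$\mathrm{OPT}\le\sum_{c\in C}\min\{q_c,a_c\}\le m\max_{c\in C}\min\{q_c,a_c\}. \tag{1}$$

**Definition 2.4 (size guarantees).** Let $g(m,k)$ be the supremum of the integers $K$ with the following property. For some threshold $T$, some strategyproof EF-$k$ mechanism matches at least $K$ students in every market with $m$ colleges and $\mathrm{OPT}\ge T$.

Let $\rho(n,m,k)$ be the least $\alpha$ such that some strategyproof EF-$k$ mechanism matches at least $\mathrm{OPT}/\alpha$ students in every market with $n$ students and $m$ colleges.

The no empty matching property is the case $K=T=1$. The definition of $g$ allows $T$ to be arbitrarily larger than $K$.

## 3 Existing mechanisms

Generalized Deferred Acceptance (GDA) extends the mechanism of Gale and Shapley [7]. Under hereditary M$^\natural$-convex constraints, it is fair and strategyproof [11]. It is also weakly nonwasteful [10], which implies that no unmatched student can feasibly be added to a college on her list. We record a standard consequence.

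**Proposition 3.1.** *Under hereditary M$^\natural$-convex constraints, GDA matches at least $\mathrm{OPT}/2$ students. Under any hereditary constraints, some fair feasible matching has size at least $\mathrm{OPT}/2$.*

*Proof.* In the first case, the feasible sets of acceptable contracts form a matroid [11]. So do the sets with at most one contract per student. The outcome of GDA is a maximal common independent set of these two matroids, and any such set has at least half the maximum size [12].

For the second claim, take a maximum feasible matching $Y^*$ and apply the first claim to the constraints $\{\nu:0\le\nu\le\nu(Y^*)\}$. ∎

For general hereditary constraints, Cho et al. [5] run GDA on the feasible vectors with at most one student. We call this the *one-student mechanism*. It is fair and strategyproof, and it matches one student whenever $\mathrm{OPT}\ge1$.

The other mechanisms considered in [5] give no better guarantee, as the following market shows.

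**Example 3.2.** Let $C=\{x,y,z\}$ and $X=S\times C$. Every college has the priority order $s_1\succ s_2\succ\dots\succ s_n$, and

$$F=\{te_c: c\in C,\ 0\le t\le n\}.$$

In the resource model of [14], this is a market with one room of capacity $n$ that can be given to any college. The family $F$ is a union of three hereditary M$^\natural$-convex sets. In a nonempty matching, we call the college that receives students *open*.

If every list is nonempty, some college is listed by at least $n/3$ students. Admitting all of them gives a fair feasible matching.

Suppose that the first student in the master-list lists only $x$, and everyone else lists only $y$. Serial Dictatorship [9] then matches one student. So does Sample and Deferred Acceptance [14], with any positive number of sampled students. A mechanism that commits seats to one college in advance, through artificial caps or reserved quotas, matches nobody when all students list only another college.

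## 4 Size guarantees of EF-$k$ and strategyproof mechanisms

Section 3 leaves two questions.

1. Can a fair and strategyproof mechanism guarantee two students when the optimum is large?
2. How does the guarantee grow with $k$, and is strategyproofness alone already an obstacle?

Table 1 summarizes the answers.

**Table 1.** Number of students that a deterministic mechanism can guarantee. The last two rows give $g(m,k)$.

| Constraints | Requirements | Guarantee | Source |
|---|---|---|---|
| hereditary M$^\natural$-convex | fair, strategyproof | at least $\mathrm{OPT}/2$ | known; Prop. 3.1 |
| hereditary | fair | at least $\mathrm{OPT}/2$ | known; Prop. 3.1 |
| hereditary | strategyproof | at least $\mathrm{OPT}/(4m^3)$ | Cor. 5.7 |
| hereditary, $m=2$ | fair, strategyproof | at least $\mathrm{OPT}/4$ | Cor. 5.3 |
| union of two hereditary M$^\natural$-convex sets | fair, strategyproof | at least $\frac12\lfloor\mathrm{OPT}/m^2\rfloor$ | Cor. 5.3 |
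| hereditary, $m\ge3$ | fair, strategyproof | exactly $1$ | Thm. 4.1 |
| hereditary, $m\ge3$ | EF-$k$, strategyproof | between $k-1$ and $k+1$ | Thm. 4.1 |

**Theorem 4.1.** *Consider deterministic mechanisms under hereditary constraints. For all $m\ge3$ and $k\ge0$,*

$$\max\{1,k-1\}\le g(m,k)\le k+1.$$

*If moreover $k\le n-1$, then*

$$\frac{n}{3(k+1)}\le\rho(n,m,k)\le\max\left\{\frac{3n}{k+1},\ m2^{m+2}\right\}.$$

This section proves the negative half, in a form that also covers randomized mechanisms. Section 5 completes the proof.

**Theorem 4.2.** *In the market of Example 3.2, consider any strategyproof, possibly randomized, mechanism whose outcomes are all EF-$k$. At some profile of nonempty lists, it matches at most $k+1$ students with positive probability.*

We write lists as words, so $yx$ means that $y$ is first, $x$ is second and $z$ is unacceptable. Let $\mathcal L$ be the set of nonempty lists over $\{x,y,z\}$. Two lists are *$c$-equivalent* if both contain $c$ and the set of colleges ahead of $c$ is the same in both.

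The proof rests on the following lemma. Its functions may take negative values, which is what allows the induction to go through.

**Lemma 4.3.** *For no $n\ge0$ do there exist functions $p_x,p_y,p_z:\mathcal L^n\to\mathbf R$ such that, for every profile $P$ and college $c$:*

- *(a) $p_x(P)+p_y(P)+p_z(P)=1$.*
- *(b) $p_c(P)=0$ if fewer than two students list $c$.*
- *(c) If at most one of $s_1,\dots,s_{j-1}$ lists $c$, then replacing the list of $s_j$ by a $c$-equivalent list does not change $p_c(P)$.*

*Proof.* For $n=0$, conditions (a) and (b) contradict each other. Suppose that such functions exist for some $n\ge1$. We construct such functions for the $n-1$ students $s_2,\dots,s_n$.

Let $Q$ be a profile of these students, and let $U\subseteq C\setminus\{c\}$. Write $p_c(U;Q)$ for the value $p_c(A,Q)$, where $A$ is any list of $s_1$ that contains $c$ with exactly $U$ ahead of it. This is well defined by (c). Put

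$$\delta_c(Q)=\sum_{U\subseteq C\setminus\{c\}}(-1)^{|U|}\,p_c(U;Q).$$

For intuition, $\delta_c(Q)=1$ if $s_1$ dictates which college opens, and $\delta_c(Q)=0$ if she only chooses between two colleges.

*Step 1: $\delta_x=\delta_y=\delta_z$.* Fix $Q$ and omit it from the notation. Apply (a) to the lists $xyz$ and $yxz$ of $s_1$. The terms for $z$ are equal, so

$$p_x(\emptyset)-p_x(\{y\})=p_y(\emptyset)-p_y(\{x\}).$$

In the same way, the lists $zxy$ and $zyx$ give

$$p_x(\{z\})-p_x(\{y,z\})=p_y(\{z\})-p_y(\{x,z\}).$$

Subtracting the second equation from the first gives $\delta_x=\delta_y$. By symmetry all three functions agree, and we call the common function $\delta$.

*Step 2: $\delta$ is identically zero.* We show by induction on $j$ that $\delta$ does not depend on the lists of $s_2,\dots,s_j$. The case $j=1$ is vacuous.

Assume the claim for $j-1$. Replace the list of $s_j$ by a $c$-equivalent list, for some college $c$. To compare the two values of $\delta$, we may assume by the induction hypothesis that $s_2,\dots,s_{j-1}$ all list only one college, different from $c$. Then $s_1$ is the only student before $s_j$ who can list $c$. By (c), every term $p_c(U;Q)$ is unchanged. Hence $\delta=\delta_c$ is unchanged.

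Such replacements connect all of $\mathcal L$. Indeed, any two lists that begin with $c$ are $c$-equivalent. If $a,b,c$ are the three colleges, then $abc$ and $bac$ are $c$-equivalent, which connects lists beginning with $a$ to lists beginning with $b$. This proves the claim for $j$.

Thus $\delta$ is constant. If all of $s_2,\dots,s_n$ list only $y$, then every term of $\delta_x$ vanishes by (b). So the constant is zero.

*Step 3: eliminating $s_1$.* Let

$$\mathcal L_0=\{x,\ y,\ z,\ xy,\ xz,\ yz,\ xyz\},\qquad \mu(A)=(-1)^{|A|-1},$$

where $|A|$ is the length of $A$. The weights sum to $3-3+1=1$. Define

$$p'_c(Q)=\sum_{A\in\mathcal L_0:\ c\notin A}\mu(A)\,p_c(A,Q).$$

In every term of $p'_c$, student $s_1$ does not list $c$. Therefore (b) and (c) hold for $p'$ term by term.

It remains to check (a). Multiplying (a) for $p$ by $\mu(A)$ and summing over $\mathcal L_0$ gives

$$1=\sum_{c}p'_c(Q)+\sum_c\ \sum_{A\in\mathcal L_0:\ c\in A}\mu(A)\,p_c(A,Q).$$

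For $c\in\{x,y\}$, pair each list that contains $c$ but not $z$ with the list obtained by appending $z$. Paired lists are $c$-equivalent and have opposite weights, so the inner sum is zero. For $c=z$, the inner sum runs over $z,xz,yz,xyz$ and equals $\delta_z(Q)$, which is zero by Step 2. Hence $\sum_c p'_c(Q)=1$.

Repeating this construction leads to $n=0$, a contradiction. ∎

*Proof of Theorem 4.2.* Suppose that at every profile in $\mathcal L^n$, the mechanism matches at least $k+2$ students with probability one. Let $p_c(P)$ be the probability that $c$ is open at $P$. Exactly one college is open, and it admits at least two students. So (a) and (b) hold.

To check (c), suppose that $s_j$ lists $c$ and at most one earlier student does. Consider an outcome in which $c$ is open. At least $k+1$ of the admitted students have lower priority than $s_j$, unless $s_j$ is admitted herself. If she were not admitted, she would be unmatched and would have justified envy toward all of them, violating EF-$k$. Hence $p_c(P)$ equals the probability that $s_j$ is assigned to $c$. The same holds after she switches to a $c$-equivalent list.

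Let $U$ be the set ahead of $c$ in these two lists. Both $U$ and $U\cup\{c\}$ are initial segments of both lists. Strategyproofness, applied in both directions, shows that her probability of being assigned within $U$ is the same under the two lists, and likewise for $U\cup\{c\}$. Subtracting gives (c).

This contradicts Lemma 4.3. ∎

For fair mechanisms, the conclusion persists when every college has some seats of its own and only an expansion is in question.

**Corollary 4.4.** *Let $b\ge0$ be an integer and $n>3b$. Modify Example 3.2 so that $\nu\in\{0,\dots,n\}^3$ is feasible if at most one coordinate exceeds $b$. Every deterministic, fair and strategyproof mechanism matches at most $3b+1$ students at some profile with $\mathrm{OPT}\ge n/3$.*

*Proof.* Fix the lists of the first $3b$ students so that each college is the only acceptable college of $b$ of them. If a later student is assigned to $c$, fairness forces those $b$ students into $c$ as well, so $\nu_c>b$. The later students therefore occupy at most one college.

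Restricted to the later students, the mechanism is fair and strategyproof for the market of Example 3.2. By Theorem 4.2, it matches at most one of them at some profile of nonempty lists. At that profile, $\mathrm{OPT}\ge n/3$. ∎

Theorem 4.2 does not bound the *expected* size of a randomized mechanism. Choose a college $c$ uniformly at random, and admit the $\min\{q_c,a_c\}$ highest-priority students who list it. This is fair and strategyproof, and by (1) its expected size is at least $\mathrm{OPT}/m$. It may, however, return the empty matching.

## 5 New mechanisms

We give two deterministic strategyproof mechanisms. The first is fair and chooses between two groups of colleges. The second is EF-$k$ and works for all hereditary constraints. Both begin with a screening step that removes the competition for seats.

### 5.1 Screening

Screening takes integer quotas $r_c\ge0$ that do not depend on the lists. It maintains a *budget* $B_s\subseteq C$ for each student. A student *holds* $c$ if $c\in B_s$, whether or not she lists it. She is *active* if she lists some college that she holds.

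> **Procedure (Screening).**
> 1. Set $B_s=\{c:(s,c)\in X\}$ for every student $s$.
> 2. Process the colleges once, in nondecreasing order of $r_c$, with ties broken by a fixed order. While more than $r_c$ active students hold the current college $c$, remove $c$ from the budget of the $\succ_c$-lowest of them.

The students who are active at the end are the *survivors*. From now on, $N$ denotes their number and $B_s$ denotes the final budget.

**Lemma 5.1.** *For every college $c$ and student $s$, the following hold.*

1. *At most $r_c$ survivors hold $c$.*
2. *$N\ge\min\{r_c,a_c\}$.*
3. *If $s$ lists $c$ and $c\notin B_s$, then every survivor who holds $c$ has higher priority at $c$ than $s$.*
4. *If $s$ lists $c$ and $c\in B_s$, then replacing her list by any list containing $c$ changes neither the budgets nor the set of survivors.*

*Proof.* Budgets and the set of active students only shrink, which gives part 1. It also gives part 3, because $s$ was the lowest active holder of $c$ when she lost it.

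For part 2, if no removal occurs, then all $a_c$ students who list $c$ survive. Otherwise, let $d$ be the last college at which a removal occurs. Just before the last removal, more than $r_d$ students are active, and that removal affects only one of them. Hence $N\ge r_d$. If $c$ is processed no later than $d$, then $N\ge r_d\ge r_c$. If $c$ is processed after $d$, nobody loses $c$, so $N\ge a_c$.

For part 4, the procedure uses a list only to test whether its owner is active. In the original run, $s$ holds $c$ throughout. She therefore passes every such test under any list containing $c$, and the two runs agree step by step. ∎

### 5.2 Fair mechanism

Suppose that $C$ is partitioned into groups $C_1$ and $C_2$, independently of the lists, and that

$$\sum_{c\in C_i}r_ce_c\in F\qquad(i=1,2). \tag{2}$$

> **Mechanism 1 (Screening and Majority).**
> 1. Run Screening with quotas $r$.
> 2. Each survivor votes for the group containing her favorite college in her budget. The group $C_i$ with more votes wins, with ties going to $C_1$.
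> 3. Each survivor $s$ receives her favorite listed college in $B_s\cap C_i$, if there is one. All other students are unmatched.

**Theorem 5.2.** *Under hereditary constraints satisfying (2), Mechanism 1 returns a feasible matching and is fair and strategyproof. It matches at least $\frac12\max_c\min\{r_c,a_c\}$ students.*

*Proof.* Feasibility follows from Lemma 5.1(1), condition (2) and heredity. Every student who votes for the winning group is matched. So at least $N/2$ students are matched, and Lemma 5.1(2) gives the size bound.

Suppose that $s'$ is assigned to $c$ and that $s$ prefers $c$ to her own outcome. Then $c$ is in the winning group. If $s$ held $c$, she would be a survivor and would receive a college at least as good as $c$. Hence $c\notin B_s$, and Lemma 5.1(3) gives $s'\succ_c s$. The mechanism is therefore fair.

Finally, suppose that a misreport gives $s$ a college $c$ on her true list. By Lemma 5.1(4), truthful reporting produces the same budgets and survivors, and hence the same votes by the others. Let $c^*$ be her true favorite in $B_s$. If the group of $c^*$ wins when she is truthful, she receives $c^*$, which is at least as good as $c$. Otherwise that group loses even with her vote, so the other group wins under both reports. Truthful reporting then gives her the best college that she holds in that group, which is again at least as good as $c$. ∎

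**Corollary 5.3.** *There is a fair and strategyproof mechanism that matches at least*

1. *$\mathrm{OPT}/4$ students, if $F$ is hereditary and $m=2$;*
2. *$\frac12\lfloor\mathrm{OPT}/m^2\rfloor$ students, if $F=F_1\cup F_2$ for hereditary M$^\natural$-convex sets $F_1$ and $F_2$.*

*Proof.* For part 1, put one college in each group, set $r=q$, and apply (1).

For part 2, put $c$ in $C_1$ if $q_ce_c\in F_1$, and in $C_2$ otherwise. Set $r_c=\lfloor q_c/m\rfloor$. Then $\sum_{c\in C_i}r_ce_c$ is an integer vector in the convex hull of $0$ and the vectors $q_ce_c$ with $c\in C_i$. All of these lie in $F_i$. An M$^\natural$-convex set contains every integer point of its convex hull [16, Chapter 4], so (2) holds. By (1), some college has $\min\{r_c,a_c\}\ge\lfloor\mathrm{OPT}/m^2\rfloor$. ∎

The constraints used in [5] to rule out the no vacant college property are a union of two boxes, so they fall under part 2. That impossibility and ours thus begin at different places.

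### 5.3 EF-$k$ mechanism

With three or more colleges, a student can manipulate a vote by supporting her second choice or by concealing it. We remove both incentives by ensuring the following property. If a student is assigned to $c$, then she would be assigned to $c$ under every list containing $c$.

Let $m\ge2$. Fix a binary tree whose leaves are the colleges and whose internal nodes each have a left and a right child. Let $d(c)$ be the depth of leaf $c$, and let $\ell(c)$ be the number of left turns on the path from the root to $c$. Put

$$W=\sum_{c\in C}2^{d(c)},\qquad h=\max_{c\in C}2^{\ell(c)}.$$

A *team* at a node is a nonempty set of contracts whose colleges lie in the subtree of that node. At an internal node, a team has type L if all its colleges are in the left subtree, type R if all are in the right subtree, and type LR otherwise.

To *merge* an ordered pair of teams $(Z,Z')$, we offer each team a side that depends only on the type of the other team.

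- $Z$ is offered the left side if $Z'$ has type L, the right side if $Z'$ has type R, and nothing if $Z'$ has type LR.
- $Z'$ is offered the right side if $Z$ has type L, and the left side otherwise.

Each team keeps its contracts on the offered side. The merged team is the union of the kept contracts.

On types L and R, this is the familiar two-player hat strategy, in which one player guesses "same" and the other guesses "different". Table 2 shows that the extension to type LR never keeps contracts on both sides.

**Table 2.** The side on which contracts are kept, and the teams that keep some.

| | $Z'$ of type L | $Z'$ of type R | $Z'$ of type LR |
|---|---|---|---|
| $Z$ of type L | left; $Z$ | right; $Z'$ | right; $Z'$ |
| $Z$ of type R | left; $Z'$ | right; $Z$ | left; $Z'$ |
| $Z$ of type LR | left; both | right; $Z$ | left; $Z'$ |

In every case, the merged team is nonempty and lies on one side. It is therefore a team at one child.

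The *tournament* starts with a sequence of teams at the root. Each internal node pairs its first team with its second, its third with its fourth, and so on, and discards any unpaired team. It merges each pair and sends the merged teams, in order, to the corresponding children.

**Lemma 5.4.** *Suppose that the root receives $N$ teams, each consisting of contracts of a single student, with different students for different teams.*

1. *Some leaf receives at least $\lfloor N/W\rfloor$ teams.*
2. *The teams at a leaf involve disjoint sets of students, and each involves at most $h$ students.*

*Proof.* For a node $v$ of depth $d(v)$, let $W_v=\sum_c 2^{d(c)-d(v)}$, where the sum is over the leaves in its subtree. A leaf has $W_v=1$, and a node with children $u,u'$ has $W_v=2(W_u+W_{u'})$.

Let $t=\lfloor N/W\rfloor$. If $v$ receives at least $tW_v$ teams, it sends at least $t(W_u+W_{u'})$ teams to its children. So $u$ receives at least $tW_u$ teams, or $u'$ receives at least $tW_{u'}$ teams. Descending from the root proves part 1.

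Each team takes part in at most one merge at a node, so disjointness is preserved. By Table 2, a team sent to the right is contained in a single team of the parent. A team sent to the left is contained in the union of two. Hence a team at leaf $c$ involves at most $2^{\ell(c)}$ students. ∎

**Lemma 5.5.** *In the setting of Lemma 5.4, suppose that the contract $(s,c)$ reaches leaf $c$. Replace the initial team of $s$ by any set of her contracts that contains $(s,c)$. Then every leaf receives the same sequence of teams as before, except possibly for the one team at leaf $c$ that contains $(s,c)$. That team keeps its position and still contains $(s,c)$.*

*Proof.* We compare the two runs along the path from the root to $c$. We claim that at each node on this path, the two sequences have equal length and agree outside one position, at which both teams contain $(s,c)$. This holds at the root.

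Assume that it holds at an internal node. The exceptional position is paired, because $(s,c)$ reaches its leaf in the first run. Its partner is the same in both runs, so it is offered the same side, which is the side containing $c$. Thus $(s,c)$ is kept in both runs. Since a merged team lies on one side, this pair sends its merged team to the same child in both runs.

All other pairs are identical. The claim therefore holds at the next node on the path, and the other child receives identical sequences. ∎

Let $k\ge h$ be an integer.

> **Mechanism 2 (Screening and Tournament).**
> 1. Run Screening with $r=q$, and order the survivors by index. If $N=0$, return the empty matching.
> 2. If $N<W$, assign the first survivor to her favorite college in her budget, and stop.
> 3. Give each survivor $s$ the team $\{(s,c): c\in B_s,\ s\text{ lists }c\}$, and run the tournament.
> 4. Choose a leaf $c^*$ with the largest number of teams, with ties broken by a fixed order.
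> 5. Go through the teams at $c^*$ in order. As long as at most $k-h$ students have been admitted, assign all students of the next team to $c^*$.

Step 4 must count teams rather than students. An admitted student may be able to change the size of her own team, but by Lemma 5.5 she cannot change any number of teams while still listing her college.

**Theorem 5.6.** *Under any hereditary constraints and for $k\ge h$, Mechanism 2 returns a feasible matching $Y$ and is strategyproof and EF-$k$. Moreover,*

$$|Y|\ge\min\left\{k-h+1,\ \frac{\mathrm{OPT}}{2mW}\right\}.$$

*It runs in polynomial time, given a membership oracle for $F$.*

*Proof.* All matched students are survivors who hold and list one common college $c$. By Lemma 5.1(1), there are at most $q_c$ of them, so $Y$ is feasible. By Lemma 5.4(2), Step 5 admits at most $k$ students, and Step 2 admits one. A matching with at most $k$ students is EF-$k$.

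For strategyproofness, suppose that a misreport gives $s$ a college $c$ on her true list. By Lemma 5.1(4), truthful reporting produces the same budgets and survivors. If $N<W$, she is the first survivor under both reports, and truthful reporting gives her the best college in her budget.

If $N\ge W$, the two initial sequences differ only in her team, which contains $(s,c)$ under both reports. By Lemma 5.5, each leaf receives the same number of teams under both reports, so $c$ is chosen again. Her team at $c$ has the same position and the same predecessors, so it is admitted again, and it still contains $(s,c)$. Truthful reporting therefore also gives her $c$.

For the size bound, Lemma 5.1(2) and (1) give $N\ge\mathrm{OPT}/m$. If $N=0$, then $\mathrm{OPT}=0$. If $0<N<W$, then $|Y|=1\ge N/(2W)$. If $N\ge W$, then by Lemma 5.4(1) the chosen leaf has at least $\lfloor N/W\rfloor\ge N/(2W)$ teams, which are nonempty and disjoint. Either all of them are admitted, or Step 5 stops with at least $k-h+1$ students.

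Finally, each $q_c$ is found with at most $n$ oracle calls. Screening makes at most $nm$ removals, and each of the $m-1$ internal nodes performs at most $n/2$ merges. ∎

Mechanism 2 satisfies EF-$k$ simply by admitting at most $k$ students. The work lies in getting close to $k$ without creating incentives to misreport. By Theorem 4.2, no other way of achieving EF-$k$ can guarantee more than $k+1$.

The shape of the tree trades the additive loss $h$ against the factor $W$.

**Corollary 5.7.** *Under any hereditary constraints with $m\ge2$, there are deterministic strategyproof mechanisms, running in polynomial time given a membership oracle for $F$, with the following properties.*

1. *For $k\ge2$: EF-$k$, and $|Y|\ge\min\{k-1,\ \mathrm{OPT}/(m2^{m+2})\}$.*
2. *For $k\ge m$: EF-$k$, and $|Y|\ge\min\{k-m+1,\ \mathrm{OPT}/(4m^3)\}$.*
3. *With no fairness requirement: $|Y|\ge\mathrm{OPT}/(4m^3)$.*

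*Proof.* For part 1, use the tree in which every left child is a leaf. Then $h=2$. The leaf depths are $1,2,\dots,m-1,m-1$, so $W<2^{m+1}$.

For part 2, let a node with $j$ colleges send $\lfloor j/2\rfloor$ of them to the left. Each left turn at least halves the number of colleges, so $h\le m$. Every leaf has depth at most $\lceil\log_2m\rceil$, so $W<2m^2$.

Part 3 is part 2 with $k=n+m$. ∎

*Proof of Theorem 4.1.* Add $m-3$ colleges of capacity zero to Example 3.2. By Theorem 4.2, every strategyproof EF-$k$ mechanism matches at most $k+1$ students at some profile with $\mathrm{OPT}\ge n/3$. This gives the lower bound on $\rho$. Since $n$ is arbitrary, it also gives $g(m,k)\le k+1$.

The one-student mechanism gives $g(m,k)\ge1$ and $\rho(n,m,k)\le n$. This proves the remaining bounds for $k\le1$.

For $k\ge2$, Corollary 5.7(1) matches at least $k-1$ students whenever $\mathrm{OPT}\ge(k-1)m2^{m+2}$. It also gives $\rho(n,m,k)\le\max\{n/(k-1),\,m2^{m+2}\}$, and $n/(k-1)\le3n/(k+1)$. ∎

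## 6 Conclusions and future works

We determined, up to two students, the matching size that a deterministic strategyproof EF-$k$ mechanism can guarantee under hereditary constraints with at least three colleges. For exact fairness the answer is one student, however large the optimum is. For a fixed number $m\ge3$ of colleges, the best approximation ratio is $\Theta(n/(k+1))$. The dependence on $n$ disappears if either fairness or strategyproofness is dropped, or if there are only two colleges.

Three questions remain open. First, we have not determined the exact value of $g(m,k)$ for $k\ge1$ and $m\ge3$. Second, we do not know the best dependence on $m$, even for strategyproof mechanisms with no fairness requirement. Third, the proof of Theorem 4.2 uses the fact that EF-$k$ forces a well-filled college to admit its two best applicants. A bound on received envy [19] allows a few top applicants to be passed over, so the guarantee under that notion may be different.

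## References

[1] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. *Games and Economic Behavior* 72, 2011.

[2] N. Alon, F. Fischer, A. D. Procaccia, and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. *TARK*, 2011. arXiv:0910.4699.

[3] H. Aziz, M. S. Islam, and S. Pápai. Strategyproof maximum matching under dichotomous agent preferences. arXiv:2502.09962, 2025.

[4] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press, 1960.

[5] S.-H. Cho, K. Kimura, K. Liu, K.-g. Liu, Z. Liu, Z. Sun, K. Yahiro, and M. Yokoo. Fairness and efficiency trade-off in two-sided matching. *AAMAS*, 2024. arXiv:2402.01084.

[6] S.-H. Cho, M. Koshimura, P. Mandal, K. Yahiro, and M. Yokoo. Impossibility of weakly stable and strategy-proof mechanism. *Economics Letters* 217, 110675, 2022.

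[7] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.

[8] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica* 45, 1977.

[9] M. Goto, F. Kojima, R. Kurata, A. Tamura, and M. Yokoo. Designing matching mechanisms under general distributional constraints. *American Economic Journal: Microeconomics* 9, 2017.

[10] K. Kimura, K.-g. Liu, Z. Sun, K. Yahiro, and M. Yokoo. Multi-stage generalized deferred acceptance mechanism: Strategyproof mechanism for handling general hereditary constraints. arXiv:2309.10968, 2023.

[11] F. Kojima, A. Tamura, and M. Yokoo. Designing matching mechanisms under constraints: An approach from discrete convex analysis. *Journal of Economic Theory* 176, 2018.

[12] B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics* 2, 1978.

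[13] P. Krysta, D. Manlove, B. Rastegari, and J. Zhang. Size versus truthfulness in the house allocation problem. *Algorithmica* 81, 2019.

[14] K.-g. Liu, K. Yahiro, and M. Yokoo. Strategyproof mechanism for two-sided matching with resource allocation. *Artificial Intelligence* 316, 103855, 2023.

[15] P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy* 128, 2020.

[16] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[17] S. Noda. Large matching in large market with flexible supply. Working paper, 2018.

[18] R. L. Rivest and J. Vuillemin. On recognizing graph properties from adjacency matrices. *Theoretical Computer Science* 3, 1976.

[19] T. Wakasugi, Z. Sun, K. Kimura, and M. Yokoo. Compatible $k$-relaxations of fairness and non-wastefulness under hereditary constraints. arXiv:2605.00134, 2026.
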